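\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\Sstate}{\mathcal{S}}
\newcommand{\Action}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}

\title{Curvature of the Wasserstein Policy Space:\\ \large Distribution Mismatch Forces Negative Curvature}
\author{Claude}
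\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the optimal lower curvature bound, in the sense of Alexandrov, of the space of policies with the stationary-weighted Wasserstein metric of Dus, for smooth environments satisfying Doeblin's condition. First, we show that on a bounded action set no lower bound exists, on any open set of policies, unless the transition density satisfies a Neumann condition. In all remaining cases we prove that the optimal bound $-\K$ is finite and give a formula for it. Next, we show that $\K$ is within a factor $3$ of the largest relative Hessian of the square root of the stationary density, and that $\mu_\pi\le e^{2\sqrt{\K}D}\mu_{\pi'}$ for policies at distance $D$. The nonnegative curvature of Wasserstein space survives, even locally, only if actions have no effect on transitions. Finally, we treat examples. The scalar regulator of Dus has no lower curvature bound. For a discounted system with Gaussian noise of small size $\sigma$ on the $d$-torus, $\K$ is of the order of the horizon times $\sigma^{-d-2}$.
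\end{abstract}

\section{Introduction}

How much of the geometry of optimal transport remains when Wasserstein spaces are assembled into a space of policies? Dus \cite{dus} measures a variation of a policy $\pi$ by its Wasserstein norm at each state, averaged under the stationary distribution $\mu_\pi$. That paper derives formal geodesic equations and the Hessian of the average cost. It obtains geodesic convexity in one regime, that of \emph{decoupled} dynamics, where actions do not influence transitions. It does not compute the curvature of the space itself. We do so here, and find that the decoupled regime is exactly where the Wasserstein comparison inequalities hold.

\paragraph{Curvature of Wasserstein Spaces.}
Otto \cite{otto} found by a formal calculation that $\Ptwo(\R^d)$ is nonnegatively curved; see \cite{lott,sturm26} for further formulas. The metric form of this fact is proved in \cite[Theorem 7.3.2]{ags} and \cite[Proposition 2.10]{sturm06}. Bauer, M\'emoli, Needham and Nishino \cite{bmnn} give a unified classification for Wasserstein spaces, Gromov--Wasserstein spaces and $L^2$ spaces of metric-valued maps. In each family the optimal lower bound is either zero or nonexistent. This covers policies when states carry a \emph{fixed} weight. A weight that moves with the policy produces a third behaviour: a finite and strictly negative optimal bound.

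\paragraph{Occupancy Weights in Reinforcement Learning.}
Weighting a metric by the current state distribution goes back to Kakade \cite{kakade}; see also \cite{mm}. Zhu, Gao and Li \cite{zgl1,zgl2} use the discounted version of the metric studied here. Together with \cite{sz}, these works prove convergence of entropy-regularized Wasserstein policy gradient methods, and do not study curvature. Ratios such as $\|\mathrm d\mu_\pi/\mathrm d\mu_{\pi'}\|_\infty$, called distribution mismatch coefficients, control many guarantees for policy gradient methods \cite{kl,aklm}. We show that they are tied to curvature.

\paragraph{Warped Products and Lifts.}
The model for our lower bounds is the warped product with warping function $f$ and flat fibres. Its curvatures include $-\Hess f/f$ and $-|\nabla f|^2/f^2$ (Bishop and O'Neill \cite{bo}; Alexander and Bishop \cite{ab} for metric spaces). Here $f^2$ is the stationary density at a state. Policy space is not a warped product, since moving an action at any state can change all the weights, and we remove this feedback by averaging. We also use three classical ideas: the lift of measures to random variables due to Otto and Lions, needle variations from optimal control, and the fact that a concave boundary destroys lower curvature bounds.

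\paragraph{Scope and Contributions.}
Let $D$ be the length distance of the metric of \cite{dus}, and $-\K$ its optimal lower curvature bound.
\begin{enumerate}
\item \textbf{Existence and Value of the Bound.} We have $\K<\infty$ if and only if the normal derivative of the transition density vanishes on the boundary of the action set. In that case $\K$ is given by an explicit sectional curvature formula (Theorems \ref{th:boundary} and \ref{th:exact}).
\item \textbf{Equivalence with the Hessian.} Let $\LL$ be the least constant with $\Hess\sqrt{\rho_\pi(x)}\le\LL\sqrt{\rho_\pi(x)}$ for all $\pi$ and $x$, where $\rho_\pi$ is the stationary density. If $\K<\infty$, then $\LL\le\K\le3\LL$ (Theorem \ref{th:equiv}).
\item \textbf{Lower Bounds and Rigidity.} For all distinct policies,
\[
\K\ \ge\ \left(\frac{\log\|\mathrm d\mu_\pi/\mathrm d\mu_{\pi'}\|_\infty}{2D(\pi,\pi')}\right)^2 .
\]
A local version is exponential in the mutual information of one transition. A nonempty open set of policies is nonnegatively curved only if the dynamics are decoupled (Theorems \ref{th:harnack} and \ref{th:rigidity}).
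\item \textbf{Sharp Order for Gaussian Noise.} For small noise on the torus we determine $\K$ up to a factor that is independent of dimension and horizon (Theorem \ref{th:gauss}).
\end{enumerate}
Our hypotheses exclude deterministic dynamics and unbounded state spaces. In item 2 the constant $1$ is optimal. The best upper constant lies between $2$ and $3$, and we do not determine it.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:lift} lifts the metric to random variables and estimates short distances. Section \ref{sec:curv} identifies the optimal curvature bound, and Section \ref{sec:mismatch} relates it to the Hessian and to mismatch. Section \ref{sec:examples} treats three environments.

\section{Environments and the Policy Distance}\label{sec:setting}

\subsection{States, Actions and Transitions}

Let $\Sstate$ be a compact metric space, possibly finite, with a probability measure $m$ of full support. The action space $\Action$ is $\R^d$ or a compact convex subset of $\R^d$ with nonempty interior. The transition kernel is $\mathcal T(s,a,\mathrm dx)=p(s,a,x)\,m(\mathrm dx)$. We assume throughout:
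\begin{quote}
\textbf{(H)} The probability density $p(s,a,\cdot)$ is defined for all $a\in\R^d$, and $0<\alpha\le p\le\beta$. For every $j$, the map $(s,x)\mapsto p(s,\cdot,x)$ is continuous from $\Sstate^2$ to $C^j_b(\R^d)$.
\end{quote}
A density given only near a compact $\Action$ is extended as $\chi(a)p+1-\chi(a)$, with $\chi$ a cutoff. Discounted problems are included: the occupancy measure with initial law $m$ and discount factor $1-\alpha$ for a density $p_0$ is the stationary distribution for $\alpha+(1-\alpha)p_0$. The letter $C$ denotes constants that depend only on the environment.

\begin{definition}[Decoupled Dynamics and Neumann Condition]
The dynamics are \textbf{decoupled} if $p(s,a,x)$ does not depend on $a\in\Action$. The \textbf{Neumann condition} holds if $n\cdot\nabla_ap(s,a,x)=0$ for all $s,x$, all $a\in\partial\Action$ and all $n$ normal to a supporting hyperplane at $a$. It is automatic when $\Action=\R^d$.
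\end{definition}

\subsection{The Length Distance}

Let $\Pi$ be the set of Borel maps $\pi:\Sstate\to\Ptwo(\Action)$ with $\iint|a|^2\,\pi(s)(\mathrm da)\,m(\mathrm ds)<\infty$, identified when they agree $m$-almost everywhere. By Doeblin's condition, $\pi$ has a unique stationary distribution $\mu_\pi=\rho_\pi m$. The density $\rho_\pi$ is continuous and $\alpha\le\rho_\pi\le\beta$.

\begin{definition}[Policy Distance]
A curve $(\pi_t)_{t\in[0,1]}$ in $\Pi$ is admissible if $t\mapsto\pi_t(s)$ is $AC^2$ in $(\Ptwo(\Action),W_2)$ for every $s$. With $|\pi_t'|(s)$ its metric derivative, the length of the curve is
\[
\int_0^1\Big(\int_\Sstate|\pi_t'|(s)^2\dd\mu_{\pi_t}(s)\Big)^{1/2}\dd t .
\]
We let $D(\pi,\pi')$ be the infimum of the lengths of admissible curves from $\pi$ to $\pi'$.
\end{definition}

These are the curves of \cite[Theorem 3.1]{dus}, and this is their length for the inner product of \cite[Section 3.2]{dus}.

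\subsection{Lower Curvature Bounds}

For three distinct points of a metric space, let $\angle_k(y_0;y_1,y_2)$ be the angle at $y_0$ of the triangle with the same side lengths in the plane of constant curvature $-k\le0$. It is continuous, increases with the opposite side, and decreases with $k$.

\begin{definition}[Alexandrov Bound]
A subset of a metric space has \textbf{curvature at least $-k$} if any four distinct points in it satisfy
\begin{equation}\label{eq:four}
\angle_k(y_0;y_1,y_2)+\angle_k(y_0;y_2,y_3)+\angle_k(y_0;y_3,y_1)\le360^\circ .
\end{equation}
We let $\K$ be the least $k\ge0$ for which $(\Pi,D)$ has curvature at least $-k$, and $\K=\infty$ if there is none.
\end{definition}

On a Riemannian manifold, write $R(u,v)$ for the sectional curvature times $\|u\wedge v\|^2$. We use three standard facts.
\begin{itemize}
\item[(F1)] A point near which the sectional curvature is at least $-k$ has a neighbourhood of curvature at least $-k$. A complete length space in which every point has a neighbourhood of curvature at least $-k$ has curvature at least $-k$ \cite{bgp,akp}.
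\item[(F2)] $d(\exp u,\exp v)^2=\|u-v\|^2-\frac13R(u,v)+O\big((\|u\|+\|v\|)^5\big)$.
\item[(F3)] For a metric $g$ on a vector space, with Christoffel map $\Gamma$, and constant vectors $u,v$,
\begin{equation}\label{eq:coord}
R(u,v)=\partial_u\partial_vg(u,v)-\tfrac12\partial_u^2g(v,v)-\tfrac12\partial_v^2g(u,u)+\|\Gamma(u,v)\|^2-\langle\Gamma(u,u),\Gamma(v,v)\rangle .
\end{equation}
\end{itemize}

\section{The Lifted Geometry}\label{sec:lift}

Let $\Omega=\Sstate\times[0,1]^{\mathbb N}$, with points $z=(s,\zeta)$, and let $\PP$ be the product of $m$ and Lebesgue measures. Let $H$ be the space of square-integrable maps $X:\Omega\to\R^d$ that depend on $s$ and on finitely many $\zeta_i$. Let $H_\Action$ consist of those with values in $\Action$. Each $X$ defines the policy $\pi_X(s)=\operatorname{Law}X(s,\cdot)$, with stationary distribution $\mu_X=\rho_Xm$.

At a base point $X\in H$, usually omitted from the notation, we set
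\[
\E[F]=\int_\Omega F(z)\rho_X(s)\dd\PP(z),\qquad g(u,v)=\langle u,v\rangle=\E[u\cdot v],\qquad\|u\|^2=\langle u,u\rangle .
\]
Functions on $\Sstate$ are viewed as functions on $\Omega$. A prime denotes evaluation at a second point $z'$, with expectation $\E'$. The unweighted norms of $L^j(\PP)$ are $\|\cdot\|_j$.

\subsection{Sensitivity of the Stationary Density}

Put $\tilde p=p-\alpha\ge0$ and $Tf(x)=\int\tilde p(s,X,x)f(s)\dd\PP$. This operator has norm at most $1-\alpha$ on $L^1(m)$, and at most $\beta$ from $L^1(m)$ to $C(\Sstate)$. Hence $(I-T)^{-1}=\sum_nT^n$ is a positive operator on $C(\Sstate)$ of norm at most $1+\beta/\alpha$. Stationarity reads $(I-T)\rho=\alpha$. The functional $f\mapsto\alpha[(I-T)^{-1}f](x)/\rho(x)$ is therefore a probability measure $\nu_x$. Define
\begin{equation}\label{eq:q}
q_x(s,a)=\frac{[(I-T)^{-1}\tilde p(s,a,\cdot)](x)}{\rho(x)}=\frac1\alpha\int_\Sstate\tilde p(s,a,y)\dd\nu_x(y).
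\end{equation}
This is a $Q$-function for visits to $x$. Set
\[
G_x=\nabla_aq_x(s,X)\in H,\qquad r_u(x)=\langle G_x,u\rangle .
\]

\begin{proposition}[First and Second Variations]\label{prop:sens}
Each $a$-derivative of $q_x(s,a)$ is bounded and is continuous in $(s,x)$, uniformly in $a$ and $X$. These derivatives and $\rho$ are Lipschitz functions of $X\in L^2(\PP)$ in the supremum norm. Moreover,
\begin{equation}\label{eq:var}
\frac{\partial_u\rho(x)}{\rho(x)}=r_u(x),\qquad
\frac{\partial_u\partial_v\rho(x)}{\rho(x)}=\E\big[\nabla_a^2q_x(s,X)(u,v)\big]+\langle G_x,r_uv+r_vu\rangle .
\end{equation}
In particular, for all $X,\eta\in H$,
\begin{equation}\label{eq:taylor}
|\rho_{X+\eta}-\rho_X|\le C\|\eta\|_2,\qquad|\rho_{X+\eta}-\rho_X(1+r_\eta)|\le C\|\eta\|_2^2 .
\end{equation}
\end{proposition}

\begin{proof}
Boundedness and continuity in $s$ follow from \eqref{eq:q}. For continuity in $x$, write $(I-T)^{-1}=I+T(I-T)^{-1}$ and note that $T$ maps bounded sets to equicontinuous sets, uniformly in $X$. The Lipschitz bounds follow from $\|T_X-T_Y\|\le C\|X-Y\|_1$ and the resolvent identity.

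By dominated convergence, $X\mapsto T_X$ is $C^2$ in operator norm on finite-dimensional subspaces of $H$. It is $C^\infty$ on those consisting of bounded maps. Differentiating $(I-T)\rho=\alpha$ gives
\begin{align}
(I-T)\partial_u\rho&=\E[u\cdot\nabla_ap(s,X,\cdot)],\label{eq:first}\\
(I-T)\partial_u\partial_v\rho&=\E\big[\nabla_a^2p(s,X,\cdot)(u,v)+(r_uv+r_vu)\cdot\nabla_ap(s,X,\cdot)\big].\notag
\end{align}
Applying $(I-T)^{-1}$ yields \eqref{eq:var}, and Taylor's formula yields \eqref{eq:taylor}.
\end{proof}

\subsection{Connection and Hessian}

Define
\[
\Sigma(u,v)=\tfrac12(r_uv+r_vu),\qquad B(u,v)=\tfrac12\E'[(u'\cdot v')\,G_{s'}],\qquad\Gamma=\Sigma-B .
\]
Since $\partial_wg(u,v)=\E[r_w\,u\cdot v]=2\langle B(u,v),w\rangle$, we have
\[
2\langle\Gamma(u,v),w\rangle=\partial_ug(v,w)+\partial_vg(u,w)-\partial_wg(u,v).
\]
So $\Gamma$ is the Christoffel map of $g$. Put $\Hess F(u,v)=\partial_u\partial_vF-\partial_{\Gamma(u,v)}F$ and $h_x=\rho(x)^{-1/2}\Hess\sqrt{\rho(x)}$. By \eqref{eq:var},
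\begin{equation}\label{eq:h}
h_x(u,v)=\tfrac12\E\big[\nabla_a^2q_x(s,X)(u,v)\big]+\tfrac12\langle G_x,\Sigma(u,v)+B(u,v)\rangle-\tfrac14r_u(x)r_v(x).
\end{equation}
By Proposition \ref{prop:sens} and dominated convergence, this is continuous in $x$, and continuous in $(X,u,v)$ for the $L^2$ topology uniformly in $x$.

\begin{definition}[Mismatch Rate and Hessian Constant]
We set $\Lambda=\sup\|G_x\|$ and $\LL=\sup h_x(u,u)$, over $X\in H_\Action$, $x\in\Sstate$ and $\|u\|=1$. Both are finite.
\end{definition}

\begin{remark}[Agreement with the Formal Calculus]
If $u=\nabla_a\phi(s,X)$, then $B(u,u)$ is the action gradient of the anticipation potential of \cite[Theorem 4.1]{dus}. The equation $\ddot X+\Gamma(\dot X,\dot X)=0$ is the Lagrangian form of the geodesic system there, and $\Hess$ is the Hessian of \cite[Theorem 4.2]{dus}. Such pairs $(X,u)$ are dense, by the approximation in Section \ref{sec:particles}, so restricting to them does not change $\LL$.
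\end{remark}

\subsection{Lifting Curves and Estimating Short Distances}

A \emph{path} is a Lipschitz curve $\gamma:[0,1]\to H_\Action$ contained in a finite-dimensional subspace. Its energy is $\En(\gamma)=\int_0^1\|\dot\gamma\|^2\dd t$, the norm being taken at $\gamma(t)$. We write $D(X,Y)$ for $D(\pi_X,\pi_Y)$, and $W(\pi,\pi')^2=\int W_2^2(\pi(s),\pi'(s))\dd m(s)$.

\begin{lemma}[Lifting]\label{lem:lift}
We have $\sqrt\alpha\,W\le D\le\sqrt\beta\,W$. For $X\in H_\Action$ and $\pi'\in\Pi$, the distance $D(\pi_X,\pi')$ is the infimum of the lengths of paths with $\gamma(0)=X$ and $\pi_{\gamma(1)}=\pi'$. Polygonal paths suffice.
\end{lemma}

\begin{proof}
A path projects to an admissible curve with $|\pi_t'|(s)^2\le\int|\dot\gamma(t)(s,\zeta)|^2\dd\zeta$. So projection does not increase length.

Optimal plans between $\pi_X(s)$ and $\pi'(s)$ can be chosen measurably in $s$ \cite[Corollary 5.22]{villani}. Disintegrate them with respect to the first action, and sample the second action with a coordinate $\zeta_i$ that $X$ does not use. This gives $Y\in H_\Action$ with $\pi_Y=\pi'$ such that $(X,Y)$ is an optimal coupling at almost every state. The segment $[X,Y]$ shows $D\le\sqrt\beta\,W$. Minkowski's inequality gives $D\ge\sqrt\alpha\,W$. Also $|\rho_{\pi'}-\rho_X|\le CW(\pi_X,\pi')$ by \eqref{eq:taylor}.

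Now cut an admissible curve of finite length from $\pi_X$ to $\pi'$ into pieces of length at most $\delta$, at times $t_j$. Starting from $X$, lift the policies $\pi_{t_j}$ successively to $X_j$ as above. Both on the $j$-th piece and on $[X_j,X_{j+1}]$, the stationary density is $(1+O(\delta))\rho_{X_j}$. By Minkowski's inequality,
\[
\Big(\int|X_{j+1}-X_j|^2\rho_{X_j}\dd\PP\Big)^{1/2}\le\int_{t_j}^{t_{j+1}}\Big(\int|\pi_t'|^2\rho_{X_j}\dd m\Big)^{1/2}\dd t .
\]
So the polygon is at most $1+O(\delta)$ times as long as the curve.
\end{proof}

Call $Y$ \emph{$\tau$-separated} if, for almost every $s$, the measure $\pi_Y(s)$ is carried by finitely many points at mutual distance at least $\tau$. The next lemma compares a short path with all competitors, including those that permute these points.

\begin{lemma}[Short Paths Are Almost Minimizing]\label{lem:short}
For each $\tau>0$ there is $\eps_\tau>0$ with the following property. Let $\gamma$ be a $C^2$ path such that $\gamma(1)$ is $\tau$-separated and, at all times, $\|\dot\gamma\|_\infty\le\eps_\tau$ and $\|\ddot\gamma+\Gamma(\dot\gamma,\dot\gamma)\|\le\theta$. Then every path $\gamma+\eta$ with $\eta(0)=0$ and the same terminal policy as $\gamma$ satisfies
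\[
\En(\gamma+\eta)\ge\En(\gamma)+\frac\alpha2\sup_t\|\eta(t)\|_2^2-\frac{4\beta}\alpha\theta^2 .
\]
In particular, $\En(\gamma)-\frac{4\beta}{\alpha}\theta^2\le D(\gamma(0),\gamma(1))^2\le\En(\gamma)$.
\end{lemma}

\begin{proof}
Let $N^2=\int_0^1\|\dot\eta\|_2^2\dd t$, so that $\|\eta(t)\|_2\le N$, and let $\eps_\tau\le1$. Expand $\rho_{\gamma+\eta}|\dot\gamma+\dot\eta|^2$. Apply the second bound of \eqref{eq:taylor} to the term $|\dot\gamma|^2$, the first to the cross term, and $\rho\ge\alpha$ to $|\dot\eta|^2$. With base point $\gamma(t)$, this gives
\[
\En(\gamma+\eta)\ge\En(\gamma)+\int_0^1\E\big[r_\eta|\dot\gamma|^2+2\dot\gamma\cdot\dot\eta\big]\dd t+(\alpha-C\eps_\tau)N^2 .
\]
After integration by parts, the integral equals
\[
2\langle\dot\gamma(1),\eta(1)\rangle-2\int_0^1\langle\ddot\gamma+\Gamma(\dot\gamma,\dot\gamma),\eta\rangle\dd t .
\]
The terminal policies agree, so almost everywhere $\eta(1)=0$ or $|\eta(1)|\ge\tau$. Hence $\|\eta(1)\|_1\le N^2/\tau$, and the first term is at least $-2\beta\eps_\tau N^2/\tau$. The second is at least $-2\sqrt\beta\,\theta N\ge-\frac\alpha4N^2-\frac{4\beta}\alpha\theta^2$. Choose $\eps_\tau$ with $(C+2\beta/\tau)\eps_\tau\le\alpha/4$. The last assertion follows from Lemma \ref{lem:lift}, using constant-speed parametrizations.
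\end{proof}

\section{The Optimal Curvature Bound}\label{sec:curv}

\subsection{Derivation of the Sectional Curvature}

For $X,u,v\in H$ we \emph{define} $R(u,v)=R_X(u,v)$ by \eqref{eq:coord}. Its metric meaning is established in Theorem \ref{th:exact}.

\begin{proposition}[Curvature Formula]\label{prop:R}
We have
\begin{equation}\label{eq:R}
\begin{split}
R(u,v)={}&-\E\big[|v|^2h_s(u,u)-2(u\cdot v)h_s(u,v)+|u|^2h_s(v,v)\big]\\
&+\langle B(u,u),B(v,v)\rangle-\|B(u,v)\|^2 .
\end{split}
\end{equation}
This is continuous in $(X,u,v)$. If $X\in H_\Action$ and $u,v$ are orthonormal, then $R(u,v)\ge-2\LL-\frac14\Lambda^2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The Identity.}
By the definition of $h$,
\[
\frac{\partial_u\partial_v\rho(x)}{\rho(x)}=2h_x(u,v)+\tfrac12r_u(x)r_v(x)+\langle G_x,\Gamma(u,v)\rangle .
\]
Write arguments as subscripts. The first three terms of \eqref{eq:coord} then equal the first line of \eqref{eq:R} plus
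\[
-\tfrac14\|r_uv-r_vu\|^2+2\langle B_{uv},\Gamma_{uv}\rangle-\langle B_{vv},\Gamma_{uu}\rangle-\langle B_{uu},\Gamma_{vv}\rangle .
\]
Add $\|\Gamma_{uv}\|^2-\langle\Gamma_{uu},\Gamma_{vv}\rangle$ to this expression and use $\Gamma+B=\Sigma$. The result is
\[
-\tfrac14\|r_uv-r_vu\|^2+\|\Sigma_{uv}\|^2-\langle\Sigma_{uu},\Sigma_{vv}\rangle+\langle B_{uu},B_{vv}\rangle-\|B_{uv}\|^2 .
\]
The first three terms cancel, which proves \eqref{eq:R}. Continuity follows from that of $h$ and $B$.

\textbf{Step 2: The Bound.}
For $z\in\Omega$ and $1\le i\le d$, put $w_{z,i}=v_i(z)u-u_i(z)v\in H$. The integrand in the first line of \eqref{eq:R} is $\sum_ih_s(w_{z,i},w_{z,i})$. Since $\sum_i\|w_{z,i}\|^2=|u(z)|^2+|v(z)|^2$, that line is at least $-2\LL$. The second line equals
\[
\tfrac18\E\E'\Big[\langle G_s,G_{s'}\rangle\big(|u|^2|v'|^2+|v|^2|u'|^2-2(u\cdot v)(u'\cdot v')\big)\Big].
\]
The factor in parentheses is nonnegative and has mean $2$. So this line is at least $-\Lambda^2/4$.
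\end{proof}

\subsection{Particle Spaces}\label{sec:particles}

Partition $\Sstate$ into finitely many Borel sets of diameter at most $\delta$, and $[0,1]^{\mathbb N}$ into finitely many boxes that involve finitely many coordinates. The maps that are constant on each product cell form a finite-dimensional space $\V\subset H$, which we call a \emph{particle space of mesh $\delta$}. Null cells are ignored.

Any finite family in $H$ is approximated in $L^2$ by its cell averages in particle spaces of arbitrarily small mesh, and averaging preserves $H_\Action$. After a further small perturbation, an element of $\V\cap H_\Action$ takes distinct interior values of $\Action$ on distinct cells.

The space $(\V,g)$ is a smooth complete Riemannian manifold. Its Christoffel map is the $g$-orthogonal projection of $\Gamma$ onto $\V$. Let $\Gamma^\perp$ be the remaining part of $\Gamma$, and let $R^\V$ and $d_\V$ be the curvature and distance of $\V$.

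\begin{lemma}[Particle Spaces Are Almost Totally Geodesic]\label{lem:particles}
There is a function $\omega(\delta)$, depending only on the environment and tending to $0$ with $\delta$, such that for $X,u,v\in\V$,
\[
\|\Gamma^\perp(u,v)\|\le\omega(\delta)\|u\|\|v\|,\qquad|R^\V(u,v)-R(u,v)|\le2\omega(\delta)^2\|u\|^2\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega_0$ be the modulus of continuity of $\nabla_aq_x(s,a)$ in $(s,x)$ given by Proposition \ref{prop:sens}. On a cell, $X,u,v$ are constant, $r_u$ oscillates by at most $\omega_0(\delta)\|u\|$, and $B(u,v)$ by at most $\frac12\omega_0(\delta)\|u\|\|v\|$. Freezing $s$ in each cell gives the first bound with $\omega=\frac32\omega_0$. By \eqref{eq:coord}, $R^\V-R=\langle\Gamma^\perp_{uu},\Gamma^\perp_{vv}\rangle-\|\Gamma^\perp_{uv}\|^2$, which gives the second.
\end{proof}

\subsection{The Obstruction at the Boundary}

\begin{theorem}[No Bound without the Neumann Condition]\label{th:boundary}
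If the Neumann condition fails, then no nonempty open set $\U\subset\Pi$ has curvature at least $-k$, for any $k$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Choice of Directions.}
The subdifferential of a finite convex function is the convex hull of the limits of its gradients \cite[Theorem 25.6]{rock}. Applied to the gauge of $\Action$ about an interior point, this shows that the Neumann condition already fails at a point $a_0\in\partial\Action$ with a unique inner unit normal $n$. Say $n\cdot\nabla_ap(s_0,a_0,x_0)\ne0$. We have $n\cdot(a-a_0)\ge0$ on $\Action$, and $a_0+\eps n\in\Action$ for small $\eps>0$.

Fix an interior point $a_1$ of $\Action$. For small $t>0$ there is $X\in H_\Action$ with finitely many values such that $\pi_X\in\U$,
\[
\{X=a_0\}=\{\zeta_1<t\},\qquad\{X=a_1\}=\{t\le\zeta_1<2t\}.
\]
Let $v=n\mathbf 1_{\{s\in O,\,X=a_0\}}$, where $O$ is a small ball about $s_0$. By \eqref{eq:first} at $x_0$, the function $r_v$ is not identically zero. It is continuous and has $\mu$-mean zero, so it is positive on a nonempty open set. Let $u=e\mathbf 1_{\{r_v>0,\,X=a_1\}}$ with $e$ a unit vector. Then
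\[
u\cdot v=0\ \text{ pointwise},\qquad\E[r_v|u|^2]>0 .
\]

\textbf{Step 2: Three Distances.}
Put $Y_\pm=X\pm\eps u$ and $Z=X+\eps v$. For small $\eps$ they lie in $H_\Action$ and are $\tau$-separated, with $\tau$ independent of $\eps$. If $\|\eta_0\|_2$ and $\|\eta_1\|_2$ are $O(\eps)$, then by \eqref{eq:taylor} the segment from $X+\eta_0$ to $X+\eta_1$ has energy
\begin{equation}\label{eq:segment}
\E\big[(1+\tfrac12r_{\eta_0+\eta_1})|\eta_1-\eta_0|^2\big]+O(\eps^4).
\end{equation}
Lemma \ref{lem:short} applies to the three segments between $Y_+$, $Y_-$ and $Z$, with $\theta=O(\eps^2)$. It gives
\begin{align*}
\tfrac14D(Y_-,Y_+)^2&=\eps^2\|u\|^2+O(\eps^4),\\
\tfrac12D(Z,Y_+)^2+\tfrac12D(Z,Y_-)^2&=\eps^2\E\big[(1+\tfrac\eps2r_v)(|u|^2+|v|^2)\big]+O(\eps^4).
\end{align*}

\textbf{Step 3: Midpoints.}
Fix $\eps$. Take constant-speed paths from $Y_-$ to the policy $\pi_{Y_+}$ whose lengths tend to $D(Y_-,Y_+)$, and let $M_j$ be their midpoints. Then $D(M_j,Y_\pm)\to\frac12D(Y_-,Y_+)$. The midpoint of the segment $[Y_-,Y_+]$ is $X$, so Lemma \ref{lem:short} gives $\|M_j-X\|_2=O(\eps^2)$ for large $j$.

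Since $M_j$ takes values in $\Action$, we have $(M_j-X)\cdot v\ge0$ pointwise. Thus $|Z-M_j|^2\le\eps^2|v|^2+|M_j-X|^2$, and \eqref{eq:segment} gives
\[
D(Z,M_j)^2\le\eps^2\E\big[(1+\tfrac\eps2r_v)|v|^2\big]+O(\eps^4).
\]

\textbf{Conclusion.}
Suppose that \eqref{eq:four} holds in $\U$, and apply it with apex $M_j$. The angle between $Y_+$ and $Y_-$ tends to $180^\circ$ as $j\to\infty$. So the sum of the cosines of the other two angles has nonnegative lower limit. By (F2) in the model plane, for large $j$,
\[
\tfrac12D(Z,Y_+)^2+\tfrac12D(Z,Y_-)^2\le D(Z,M_j)^2+\tfrac14D(Y_-,Y_+)^2+O(\eps^4).
\]
Steps 2 and 3 turn this into $\frac12\eps^3\E[r_v|u|^2]\le O(\eps^4)$, which is false for small $\eps$.
\end{proof}

\subsection{From Sectional Curvature to Comparison Inequalities}

\begin{theorem}[Exact Value of the Bound]\label{th:exact}
Let $k\ge0$.
\begin{enumerate}
\item[(a)] If an open set $\U\subset\Pi$ has curvature at least $-k$, then $R_X(u,v)\ge-k$ whenever $\pi_X\in\U$ and $u,v$ are orthonormal.
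\item[(b)] If the Neumann condition holds and $R_X(u,v)\ge-k$ for all $X\in H_\Action$ and orthonormal $u,v$, then $\Pi$ has curvature at least $-k$.
\end{enumerate}
Under the Neumann condition, therefore, $\K=\max\{0,-\inf R_X(u,v)\}<\infty$, the infimum being over $X\in H_\Action$ and orthonormal $u,v$.
\end{theorem}

\begin{proof}[Proof of (a)]
First let $X,u,v$ lie in a particle space $\V$ of mesh $\delta$, with $X$ taking distinct interior values on distinct cells. Write $\omega=\omega(\delta)$. Let $e_1,e_2,e_3$ be unit vectors at mutual angles $120^\circ$ in the span of $u,v$, and put $Y_i=\exp_X(\eps e_i)\in\V$.

For small $\eps$, the minimizing geodesics of $\V$ between these four points lie in $H_\Action$. By Lemma \ref{lem:particles}, they satisfy the hypotheses of Lemma \ref{lem:short} with $\theta=4\omega\eps^2$. Together with (F2), this gives
\[
D(X,Y_i)^2=\eps^2+O(\omega^2\eps^4),\qquad D(Y_i,Y_j)^2=3\eps^2-\tfrac14R^\V(u,v)\eps^4+O(\omega^2\eps^4)+o(\eps^4).
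\]
The constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

The three comparison angles at $X$ tend to $120^\circ$. By \eqref{eq:four}, one of them is at most $120^\circ$. For that pair, (F2) in the model plane gives
\[
D(Y_i,Y_j)^2\le3\eps^2+\tfrac14k\eps^4+O(\omega^2\eps^4)+o(\eps^4).
\]
Letting $\eps\to0$ we get $R^\V(u,v)\ge-k-C\omega^2$. By Lemma \ref{lem:particles}, $R(u,v)\ge-k-C\omega^2$. A general triple $(X,u,v)$ is a limit of such triples with $\delta\to0$, and $R$ is continuous.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\V$ be a particle space of mesh $\delta$, and $\V_\Action=\V\cap H_\Action$.

\textbf{Step 1: Short Geodesics Stay in $\V_\Action$.}
We may assume that $\Action$ is compact. Let $\gamma:[0,1]\to\V$ be a geodesic of length $\ell\le1$ with endpoints in $\V_\Action$, and let $a(t)$ be its value on one cell. Projection onto $\V$ is weighted averaging over cells, so
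\[
\ddot a=-b(t)\dot a+\Phi_t(a).
\]
Here $b$ is the cell average of $r_{\dot\gamma}$, so $|b|\le C\ell$. The field $\Phi_t$ is the cell average in $s$ of $\frac12\E'[|\dot\gamma'|^2\nabla_aq_{s'}(s,\cdot)]$. By \eqref{eq:q}, it is an integral of fields $\nabla_ap(s,\cdot,y)$ against a positive measure of mass $\ell^2/(2\alpha)$. It is thus $C\ell^2$-Lipschitz, and on $\partial\Action$ it is orthogonal to every normal.

Let $\psi(t)=\operatorname{dist}(a(t),\Action)$. Where $\psi>0$, let $\bar a$ be the projection of $a$ on $\Action$ and put $n=(a-\bar a)/\psi$. Then $n$ is locally Lipschitz and $\dot\psi=n\cdot\dot a$. Convexity of the distance function gives $\dot n\cdot\dot a\ge0$. Since $n\cdot\Phi_t(\bar a)=0$, almost everywhere on $\{\psi>0\}$ we have
\[
\ddot\psi\ge n\cdot\ddot a\ge-b\dot\psi-C\ell^2\psi .
\]
Suppose that $\max\psi>0$. Integrate from a maximum point, where $\dot\psi=0$, to the next zero of $\psi$. On this interval $\dot\psi\ge-C\ell^2\max\psi$, so $0\ge(1-C\ell^2)\max\psi$. This is impossible for small $\ell$.

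\textbf{Step 2: Globalization.}
Give $\V_\Action$ its induced length metric, for which it is complete. By Step 1 this metric agrees locally with $d_\V$. By Lemma \ref{lem:particles}, the sectional curvature of $\V$ is at least $-k_\delta:=-k-2\omega(\delta)^2-\delta$ near each point of $\V_\Action$. By (F1), $\V_\Action$ has curvature at least $-k_\delta$.

\textbf{Step 3: Passage to Policies.}
Let $\pi_0,\dots,\pi_3$ be distinct policies. By Lemma \ref{lem:lift}, there are a lift of $\pi_0$ and polygons from it to lifts of $\pi_1,\pi_2,\pi_3$, with lengths arbitrarily close to $D(\pi_0,\pi_i)$. Approximate all vertices in a common $\V_\Action$. Distances in $\V_\Action$ dominate $D$.

Let the errors and the mesh tend to zero, and pass to a subsequence. The six distances between the four endpoints converge to numbers $d_{ij}$ with $d_{0i}=D(\pi_0,\pi_i)$ and $d_{ij}\ge D(\pi_i,\pi_j)$. By Step 2 these numbers satisfy \eqref{eq:four}. Comparison angles increase with the opposite side, so the four policies satisfy \eqref{eq:four} too.
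\end{proof}

\section{Hessian Bounds and Distribution Mismatch}\label{sec:mismatch}

\subsection{Needle Variations}

We test the curvature in directions that move an action of very small probability. Such a direction affects the stationary density only at second order, and this effect averages to zero over the position of the action.

\begin{lemma}[Localization]\label{lem:needle}
Assume the Neumann condition. Let $\U\subset\Pi$ be open and $k\in\R$. Consider the following statements, each required at every $X$ with $\pi_X\in\U$:
\begin{enumerate}
\item[(i)] $R(u,v)\ge-k$ for all orthonormal $u,v$;
\item[(ii)] $h_x(u,u)\le k\|u\|^2$ for all $x$ and $u$;
\item[(iii)] $\|G_x\|^2\le4k$ for all $x$.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii).
\end{lemma}

\begin{proof}
\textbf{Step 1: The Needle.}
Fix $X$ with $\pi_X\in\U$, a direction $u\in H$, a ball $O\subset\Sstate$, an action $a\in\Action$ and a unit vector $e$. Let $\Omega_t=\{s\in O,\ \zeta_1<t\}$. Let $X_t$ equal $a$ on $\Omega_t$ and $X$ elsewhere. Put $u_t=u\mathbf 1_{\Omega\setminus\Omega_t}$, and let $v_t$ be $e\mathbf 1_{\Omega_t}$ normalized to have norm one at $X_t$. Define, at the base point $X$,
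\[
\mu_O=\mu(\,\cdot\mid O),\qquad\bar G=\int G_s\dd\mu_O(s),\qquad\Theta_x(a,e)=\tfrac12\int\nabla_a^2q_x(s,a)(e,e)\dd\mu_O(s).
\]
As $t\to0$, we have $X_t\to X$ and $u_t\to u$ in $L^2$, so $\pi_{X_t}\in\U$ eventually. Also $\|v_t\|_1\to0$. At the base point $X_t$, it follows that $r_{v_t}\to0$ uniformly, $\Sigma(v_t,v_t)\to0$ and $B(v_t,v_t)\to\frac12\bar G$. By \eqref{eq:h}, uniformly in $x$,
\begin{equation}\label{eq:needle1}
h_x(v_t,v_t)\longrightarrow\Theta_x(a,e)+\tfrac14\langle G_x,\bar G\rangle .
\end{equation}
Now use \eqref{eq:R}, in which $u_t\cdot v_t=0$. The term $\langle B(u_t,u_t),B(v_t,v_t)\rangle$ tends to $\frac14\E[|u|^2\langle G_s,\bar G\rangle]$. This cancels the contribution of the last term of \eqref{eq:needle1}, so
\begin{equation}\label{eq:needle2}
R_{X_t}(u_t,v_t)\longrightarrow-\int h_s(u,u)\dd\mu_O(s)-\E\big[|u|^2\Theta_s(a,e)\big].
\end{equation}

\textbf{Step 2: Averaging.}
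Average $e$ over an orthonormal basis. By \eqref{eq:q}, $\Theta_x$ becomes an average of the functions $\Delta_ap(s,a,y)/(2\alpha d)$. If $\Action$ is compact, average $a$ uniformly over $\Action$. The result is zero, by the divergence theorem and the Neumann condition. If $\Action=\R^d$, average $a$ over a ball of radius $j$. Since $\nabla_ap$ is bounded, the result is $O(1/j)$ uniformly in $x$, and we let $j\to\infty$.

\textbf{Conclusion.}
Under (i), the limit in \eqref{eq:needle2} is at least $-k\|u\|^2$ for all $a$ and $e$. Averaging gives $\int h_s(u,u)\dd\mu_O\le k\|u\|^2$. Shrinking $O$ to $x$ gives (ii). Under (ii), the limit in \eqref{eq:needle1} is at most $k$. Averaging gives $\langle G_x,\bar G\rangle\le4k$, and shrinking $O$ to $x$ gives (iii).
\end{proof}

\begin{remark}[Positive Curvature and Fisher Information]
We have $\Hess\rho(x)(u,u)=\rho(x)\big(2h_x(u,u)+\frac12r_u(x)^2\big)$, and this integrates to zero against $m$. Take $O=\Sstate$ in \eqref{eq:needle2} and average as in Step 2. The result is $\frac14\int r_u^2\dd\mu$, a quarter of the Fisher information of the stationary distribution in the direction $u$. So $R$ takes positive values as well.
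\end{remark}

\subsection{Equivalence of Curvature and Hessian}

\begin{theorem}[Two-Sided Bound]\label{th:equiv}
Under the Neumann condition,
\[
\tfrac14\Lambda^2\ \le\ \LL\ \le\ \K\ \le\ 2\LL+\tfrac14\Lambda^2\ \le\ 3\LL .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:needle} with $\U=\Pi$ and $k=\LL$ gives the first inequality, and hence the last. Theorem \ref{th:exact}(a) and Lemma \ref{lem:needle} with $k=\K$ give the second. Proposition \ref{prop:R} and Theorem \ref{th:exact}(b) give the third.
\end{proof}

\begin{remark}[Formulation with Costs]
Let $\mathcal H$ be the least constant such that $\Hess J(u,u)\le\mathcal HJ\|u\|^2$ for every objective $J(\pi)=\int c\dd\mu_\pi$ with a continuous state cost $c\ge0$. Then $\mathcal H$ is the supremum of $2h_x(u,u)+\frac12r_u(x)^2$ over $X$, $x$ and unit $u$. Under the Neumann condition, $2\LL\le\mathcal H\le4\LL$, and so $\frac14\mathcal H\le\K\le\frac32\mathcal H$.
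\end{remark}

\subsection{Lower Bounds and Rigidity}

\begin{theorem}[Harnack and Information Inequalities]\label{th:harnack}
\leavevmode
\begin{enumerate}
\item[(a)] If $\K<\infty$, then $\mu_\pi\le e^{2\sqrt\K\,D(\pi,\pi')}\mu_{\pi'}$ for all $\pi,\pi'\in\Pi$.
\item[(b)] If a neighbourhood of $\pi$ has curvature at least $-k$, then for every state $x$,
\begin{equation}\label{eq:local}
k\ \ge\ \frac1{16\rho_\pi(x)^2}\iint|\nabla_ap(s,a,x)|^2\,\pi(s)(\mathrm da)\,\mu_\pi(\mathrm ds).
\end{equation}
Consequently, let $(s,a,x)$ be one transition of the stationary chain, with expectation $\mathbf E$, and let $\mathcal I$ be the mutual information between $(s,a)$ and $x$. Then
\[
k\ \ge\ \tfrac1{16}\exp\big(\mathcal I+\mathbf E\log|\nabla_a\log p|^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts the Neumann condition holds, by Theorem \ref{th:boundary}.

(a) Along a path, $|\frac{\mathrm d}{\mathrm dt}\log\rho(x)|\le\Lambda\|\dot\gamma\|\le2\sqrt\K\,\|\dot\gamma\|$. Integrate and apply Lemma \ref{lem:lift}.

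(b) Let $X$ lift $\pi$. Theorem \ref{th:exact}(a) and Lemma \ref{lem:needle} give $|r_u|\le2\sqrt k\,\|u\|$ on $\Sstate$. Differentiating $\rho(x)=\E[p(s,X,x)]$ gives
\[
\E[u\cdot\nabla_ap(s,X,x)]=\rho(x)r_u(x)-\E[p(s,X,x)\,r_u]\le4\sqrt k\,\rho(x)\|u\| .
\]
The choice $u=\nabla_ap(s,X,x)$ proves \eqref{eq:local}. Integrating \eqref{eq:local} against $\mu_\pi(\mathrm dx)$ gives
\[
16k\ge\mathbf E\big[|\nabla_a\log p|^2\,p/\rho_\pi(x)\big].
\]
Since $\mathcal I=\mathbf E\log(p/\rho_\pi(x))$, Jensen's inequality concludes the proof.
\end{proof}

\begin{theorem}[Rigidity]\label{th:rigidity}
The following are equivalent: (i) the dynamics are decoupled; (ii) $\Pi$ is nonnegatively curved; (iii) some nonempty open subset of $\Pi$ is nonnegatively curved.
\end{theorem}

\begin{proof}
Under (i), the Neumann condition holds and $\LL=0$, so $\K=0$. Clearly (ii) implies (iii). Under (iii), take $X$ with $\pi_X$ in the open set, and any $a\in\Action$. Changing $X$ to $a$ on $\{\zeta_1<t\}$ keeps the policy in the open set for small $t$. Then \eqref{eq:local} with $k=0$ gives $\nabla_ap(s,a,x)=0$ for almost every $s$, hence for all $s$. As $\Action$ is convex, (i) follows.
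\end{proof}

\subsection{An Upper Bound from the Transition Density}

Define, with suprema over states, $a\in\R^d$ and unit vectors $e$,
\[
\mathsf M=\sup\nabla_a^2p(s,a,x)(e,e),\qquad\mathsf F=\sup\int\frac{(e\cdot\nabla_ap)^2}{p}\dd m(x),\qquad\tilde\beta=\sup\tilde p .
\]

\begin{proposition}[Linear Dependence on the Horizon]\label{prop:upper}
Under the Neumann condition, $\K\le(3\mathsf M+7\mathsf F\tilde\beta)/\alpha$.
\end{proposition}

\begin{proof}
By \eqref{eq:q} and \eqref{eq:h}, $\LL\le\mathsf M/(2\alpha)+\frac34\Lambda^2$. Theorem \ref{th:equiv} then gives $\K\le\mathsf M/\alpha+\frac74\Lambda^2$. It suffices to prove $\Lambda^2\le(\mathsf M+4\mathsf F\tilde\beta)/\alpha$.

Fix $X$ and $x$. Put $q=q_x$, $c=\tilde p(\cdot,\cdot,x)/\rho(x)$ and $V(y)=\int q(y,a)\,\pi_X(y)(\mathrm da)$. The identity $(I-T)^{-1}=I+(I-T)^{-1}T$ gives the Bellman equation
\[
q(s,a)=c(s,a)+\int p(s,a,y)V(y)\dd m(y)-\alpha\int V\dd m .
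\]
A nonnegative function $f$ on $\R^d$ with Hessian at most $\mathsf M$ satisfies $|\nabla f|^2\le2\mathsf Mf$. Hence, evaluating at $(s,X)$,
\[
\E|\nabla_ac|^2\le2\mathsf M\,\frac{\rho(x)-\alpha}{\rho(x)^2}\le\frac{\mathsf M}{2\alpha}.
\]
Since $\int\nabla_ap\dd m=0$, the Cauchy--Schwarz inequality gives $|\nabla_a(q-c)|^2\le\mathsf F\Var_{\mathcal T(s,a,\cdot)}V$. By stationarity and the law of total variance,
\[
\E\big[\Var_{\mathcal T(s,X,\cdot)}V\big]=\Var V-\Var(q-c)\le\Var q-\Var(q-c)\le2\E[qc]\le\frac{2\tilde\beta}\alpha .
\]
Here we used that $V$ is a conditional expectation of $q$, that $0\le q\le\tilde\beta/\alpha$, and that $c\ge0$ with $\E c\le1$. Therefore
\[
\|G_x\|^2\le2\E|\nabla_ac|^2+2\E|\nabla_a(q-c)|^2\le(\mathsf M+4\mathsf F\tilde\beta)/\alpha .\qedhere
\]
\end{proof}

\section{Three Environments}\label{sec:examples}

\subsection{The Scalar Regulator}

The first environment of \cite[Section 5.1]{dus} has $\Action=[-5,5]$ and
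\[
s_{t+1}=\operatorname{clip}\big(0.5s_t+0.1\sin s_t+0.2a_t+\xi_t,\,-3,\,3\big),\qquad\xi_t\sim\mathcal N(0,0.2^2).
\]
Represent the two clipped outcomes by isolated points added to $[-3,3]$. Let $m$ be proportional to Lebesgue measure plus an atom at each of them. This does not change $(\Pi,D)$, and (H) holds after a cutoff outside $\Action$.

At $s=0$ and $a=5$, the density on the interval is proportional to a Gaussian with mean $1$. So $\partial_ap(0,5,x)\ne0$ there for $x\ne1$. By Theorem \ref{th:boundary}, \emph{no nonempty open set of policies for this regulator has any lower curvature bound}. If the action is instead parametrized as $5\tanh a$ with $a\in\R$, Theorems \ref{th:exact} and \ref{th:rigidity} give $0<\K<\infty$.

\subsection{Gaussian Noise on the Torus}

Let $\Sstate=\R^d/\mathbb Z^d$ with Lebesgue measure, let $\Action=\R^d$, and let $f:\Sstate\to\Sstate$ be continuous. Consider $s_{t+1}=f(s_t)+a_t+\sigma\xi_t$ with standard Gaussian noise, uniform initial law and discount factor $1-\alpha\in(0,1)$. With $\varphi_\sigma$ the periodized Gaussian density, this corresponds to
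\[
p(s,a,x)=\alpha+(1-\alpha)\varphi_\sigma(x-f(s)-a).
\]

\begin{theorem}[Sharp Order of the Curvature]\label{th:gauss}
For all sufficiently small $\sigma$, depending on $\alpha$ and $d$,
\[
\tfrac15\,\Xi\le\K\le9\,\Xi,\qquad\text{where}\quad\Xi=\frac{1-\alpha}\alpha\cdot\frac1{\sigma^2(2\pi\sigma^2)^{d/2}} .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Upper Bound.}
The maximum of $(t^2-1)e^{-t^2/2}$ is $2e^{-3/2}$. So, as $\sigma\to0$, we have $\mathsf M/\alpha\sim2e^{-3/2}\,\Xi$ and $\tilde\beta/\alpha\sim\sigma^2\Xi$. Periodization and mixing do not increase Fisher information, so $\mathsf F\le\sigma^{-2}$. Proposition \ref{prop:upper} gives $\K\le(6e^{-3/2}+7+o(1))\Xi$, and $6e^{-3/2}+7<9$.

\textbf{Step 2: Lower Bound.}
Fix $x$. Choose a bounded Borel map $X=X(s)$ with $f(s)+X(s)=x+(\frac12,\dots,\frac12)$ on the torus. Then $\rho(x)\to\alpha$ as $\sigma\to0$. The function $\tilde p(s,X,\cdot)$ does not depend on $s$, so $T$ annihilates functions of $m$-mean zero. By \eqref{eq:q}, $\nabla_a^2q_x=\nabla_a^2p(\cdot,\cdot,x)/\rho(x)$.

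In \eqref{eq:needle1}, shrink $O$ to $x$, drop the nonnegative term $\frac14\|G_x\|^2$, and maximize over $a$ and $e$. This gives
\[
\K\ge\LL\ge\frac{\mathsf M}{2\rho(x)}=(e^{-3/2}+o(1))\,\Xi ,
\]
and $e^{-3/2}>\frac15$.
\end{proof}

\subsection{A Weakly Controlled Three-State Chain}

This example tests the constants in $\LL\le\K\le3\LL$. Let $\Sstate=\{1,2,3\}$ with the uniform measure, let $\Action=\R$, and let
\[
p(s,a,x)=1-\eps\chi(s)b(x)\cos a,\qquad b=(0,1,-1),
\]
where $\chi=(1,0,0)$ or $\chi=(1,1,1)$. Take $\alpha=\frac12$ and let $\eps\to0$.

On functions of mean zero, $T$ has norm $O(\eps)$. Hence $G_x=O(\eps)$ and $\partial_a^2q_x=\eps\chi(s)b(x)\cos a+O(\eps^2)$. By \eqref{eq:h}, $\LL=\eps/2+O(\eps^2)$ for both choices of $\chi$. By \eqref{eq:R}, uniformly over $X$ and orthonormal $u,v$,
\[
R(u,v)=-\frac\eps4\,\E\E'\big[(b\chi'\cos X'+b'\chi\cos X)(uv'-vu')^2\big]+O(\eps^2),\qquad\E\E'(uv'-vu')^2=2 .
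\]
For $\chi=(1,0,0)$, at most one of $b\chi'$ and $b'\chi$ is nonzero. So $\K\le\eps/2+O(\eps^2)$ and $\K/\LL\to1$. For $\chi=(1,1,1)$, take $X=0$ and $u,v$ supported on $\{s=2\}$. Then $R=-\eps+O(\eps^2)$, so $\liminf\K/\LL\ge2$. Thus the inequality $\LL\le\K$ is sharp, and the factor $3$ cannot be replaced by any number below $2$.

\end{document}
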